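# The complexity of the subgradient method with summable non-monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-monotone line search lets the objective rise by at most a prescribed amount $\gamma_k$ at iteration $k$. We determine how fast the subgradient method can be under this constraint when the step sizes are otherwise arbitrary. For every positive non-increasing sequence $\gamma_k=O(k^{-p})$ with $p>1$, the optimal iteration complexity on Lipschitz convex problems is given by the maximal length of a controlled, lexicographically decreasing sequence of integer vectors of dimension $\Theta(\varepsilon^{-2})$. A bisection line search attains the upper bound. The lower bound holds for all step sizes at once, on one polyhedral function. In particular, the best error that can be guaranteed after $N$ iterations is $\Theta(1/\sqrt{\log N})$ for $\gamma_k=k^{-p}$ and $\Theta(1/\sqrt{\alpha(N)})$ for $\gamma_k=2^{-k}$, where $\alpha$ is the inverse Ackermann function.

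## 1 Introduction

The subgradient method [14] minimizes a Lipschitz convex function to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, which is optimal in high dimension [11]. Its objective values need not decrease, so a line search for it must tolerate some increase. Ferreira, Grapiglia, Santos and Souza [4] fix a positive non-increasing sequence $\gamma=(\gamma_k)$ and accept a step size $t_k$ only if
$$f(x_{k+1})\le f(x_k)-\rho t_k\|s_k\|^2+\gamma_k, \tag{1}$$
where $s_k$ is the current subgradient and $\rho>0$. Their step sizes are comparable to $\gamma_k$, and their convergence results require $\sum_k\gamma_k=\infty$. In smooth optimization it is common to take $\gamma$ summable instead [6, 12]. Non-monotone searches have also been extended to upper-$C^2$ functions [1, 8], but the convex functions in that class are differentiable. For non-smooth convex functions, the choice $\gamma_k=2^{-k}$ appears in [10], in a method that takes the step $1/k$ whenever the test fails.

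In this paper we ask what the sequence $\gamma$ itself costs. If the step sizes may be chosen in any way, subject only to $f(x_{k+1})\le f(x_k)+\gamma_k$, how many iterations are needed in the worst case? We answer this for every $\gamma_k=O(k^{-p})$ with $p>1$, up to a constant factor in $\varepsilon$ (Theorem 3.12). We know of no published upper bound for summable $\gamma$, and of no published lower bound beyond the classical one. Our construction also shows that the rate obtained in [4] for $\gamma_k=k^{-p}$, $1/2\le p<1$, has the best exponent possible for any line search with these tolerances. The main cases are as follows, where $\operatorname{Ack}$ is the Ackermann function and $\alpha$ is its inverse.

| Tolerance $\gamma_k$ | Optimal complexity | Optimal error after $N$ iterations |
|---|---|---|
| $k^{-p}$, $1/2\le p<1$ | $\varepsilon^{-1/(1-p)+o(1)}$ | $N^{p-1+o(1)}$ |
| $k^{-p}$, $p>1$ | $2^{\Theta(\varepsilon^{-2})}$ | $\Theta(1/\sqrt{\log N})$ |
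| $\beta^k$, $0<\beta<1$ | $\operatorname{Ack}(\Theta(\varepsilon^{-2}))$ | $\Theta(1/\sqrt{\alpha(N)})$ |

Section 2 fixes the notation and defines the function that measures the complexity. Section 3 describes the method and proves the upper and lower bounds. Section 4 evaluates them for polynomial and geometric tolerances, and Section 5 contains final remarks.

## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $[N]=\{1,\dots,N\}$. Logarithms are to base $2$ unless a base is shown. Throughout, $\gamma$ is a positive non-increasing sequence. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma$, as do the constants implied by $O$ and $\Theta$.

An *oracle* for a convex function $f:\mathbb R^n\to\mathbb R$ is a map $s$ with $s(x)\in\partial f(x)$ for all $x$. The projection onto a closed convex set $\mathcal C$ is denoted by $P_{\mathcal C}$. The following inequalities are standard; see [3, Section 8.2].

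**Proposition 2.1.** *Let $f$ be convex and $1$-Lipschitz, $x,z\in\mathcal C$, $t>0$ and $x^+=P_{\mathcal C}(x-ts(x))$. Then $\|x^+-x\|\le t$ and*
$$\|x^+-z\|^2\le\|x-z\|^2-2t\,(f(x)-f(z))+t^2. \tag{2}$$

For integer vectors of equal length, $\xi\succ\xi'$ means that $\xi$ is larger in the first coordinate where the two differ.

**Definition 2.2.** Put $\lambda_k=\max\{0,\log(1/\gamma_k)\}$. For $m\in\mathbb N$, let $H_\gamma(m)$ be the largest $N$ for which there are vectors $\xi_1\succ\xi_2\succ\dots\succ\xi_N$ in $\mathbb N_0^m$ with
$$\|\xi_k\|_1\le\lambda_k+m,\qquad k\in[N].$$

The number $H_\gamma(m)$ is finite by Kőnig's lemma, because the lexicographic order is a well-order. Padding with zeros shows that it is non-decreasing in $m$. Lengths of such *controlled* sequences are a standard tool in the analysis of program termination; see [5].

Define $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{(x+1)}(x)$, where the superscript denotes iteration. Each $F_j$ is strictly increasing and satisfies $F_j(x)>x$. We set $\operatorname{Ack}(j)=F_j(j)$ and $\alpha(N)=\min\{j:\operatorname{Ack}(j)\ge N\}$.

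## 3 Subgradient method with prescribed non-monotonicity

Consider the problem of minimizing $f:\mathbb R^n\to\mathbb R$ over a closed convex set $\mathcal C$, with optimal value $f^*$. An *instance* consists of $f$, $\mathcal C$, an oracle $s$ and a point $x_1\in\mathcal C$, in any dimension $n$, such that:

- **(H1)** $f$ is convex and $1$-Lipschitz;
- **(H2)** there is a solution $x^*$ with $\|x_1-x^*\|\le1$.

For a Lipschitz constant $L$ and an initial distance $R$, all results apply with $\varepsilon$ and $\gamma_k$ measured in units of $LR$.

**Definition 3.1.** A *run* is a sequence $x_{k+1}=P_{\mathcal C}(x_k-t_ks(x_k))$ with $t_k>0$. It is *$\gamma$-admissible* if $f(x_{k+1})\le f(x_k)+\gamma_k$ for all $k$. The *complexity* $\mathcal N_\gamma(\varepsilon)$ is the supremum of the integers $N$ for which there is an instance on which every $\gamma$-admissible run satisfies
$$f(x_k)-f^*>\varepsilon,\qquad k\in[N]. \tag{3}$$

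A lower bound on $\mathcal N_\gamma$ applies to every step-size rule, even one that is randomized or knows $f$ completely. The upper bound comes from the following algorithm, whose line search uses only function values.

> **Algorithm 1. Projected subgradient method with bisection**
>
> **Step 0.** Fix $\varepsilon\in(0,1]$ and set $k=1$.
>
> **Step 1.** Let $\psi(t)=f(P_{\mathcal C}(x_k-ts(x_k)))-f(x_k)$. If $\psi(\varepsilon)\le\gamma_k$, set $t_k=\varepsilon$ and go to Step 3.
>
> **Step 2.** Starting from the interval $[0,\varepsilon]$, test the midpoint $t$. Make it the left endpoint if $\psi(t)<\gamma_k/2$, and the right endpoint if $\psi(t)>\gamma_k$. Repeat until $\gamma_k/2\le\psi(t)\le\gamma_k$, and set $t_k=t$.
>
> **Step 3.** Put $x_{k+1}=P_{\mathcal C}(x_k-t_ks(x_k))$, increase $k$ by one and return to Step 1.

**Remark 3.2.** Every run satisfying (1) is $\gamma$-admissible, so our lower bounds cover that test. For an upper bound with summable $\gamma$, the term containing $\rho$ has to be dropped, by an argument of Asl and Overton [2]. Take $f(z,y)=(\delta|z|+|y|)/2$ with $0<\delta\le 1$, the point $x_1=(1,0)$, and an oracle whose second component is $\pm1/2$. Summing (1) gives $\rho\sum_kt_k\le4(1+\sum_k\gamma_k)$. For small $\delta$, the coordinate $z$ therefore never falls below $1/2$.

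We first check that the algorithm is well defined.

**Lemma 3.3.** *Iteration $k$ evaluates $\psi$ at most $\lambda_k+3$ times. The run is $\gamma$-admissible, and $\min\{\varepsilon,\gamma_k/2\}\le t_k\le\varepsilon$. If $t_k<\varepsilon$, then $f(x_{k+1})>f(x_k)$.*

*Proof.* The function $\psi$ is $1$-Lipschitz and $\psi(0)=0$. Every interval in Step 2 has $\psi<\gamma_k/2$ at its left endpoint and $\psi>\gamma_k$ at its right endpoint, so its length exceeds $\gamma_k/2$. Hence fewer than $\log(2\varepsilon/\gamma_k)\le\lambda_k+1$ midpoints are rejected. An accepted midpoint satisfies $t\ge\psi(t)\ge\gamma_k/2$. All the statements follow. ∎

### 3.1 Upper complexity bound

In this subsection $(x_k)$ is generated by Algorithm 1 and $\tau_k=\sum_{i<k}t_i$. We regard $\tau_k$ as time. The next lemma says that, seen from any iterate, the earlier iterates occupy a bounded number of time scales. The bound does not depend on $\gamma$.

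**Lemma 3.4.** *Assume that (3) holds. Then $\tau_{N+1}<1/\varepsilon$. Moreover, let $i_1,\dots,i_r<j\le N+1$ and suppose that the numbers $\ell_a=\tau_j-\tau_{i_a}$ satisfy $\ell_{a+1}\le\ell_a/2$ for all $a<r$. Then*
$$r\le r_\varepsilon:=\min\{14\varepsilon^{-2},\ (n+1)\log(8\varepsilon^{-2})\}.$$

*Proof.* For $k\in[N]$ we have $t_k\le\varepsilon<f(x_k)-f^*$, so (2) gives
$$\|x_{k+1}-x^*\|^2<\|x_k-x^*\|^2-\varepsilon t_k.$$
Thus $\tau_{N+1}<1/\varepsilon$ and $\|x_j-x^*\|\le1$.

Since $\ell_a<2^{1-a}/\varepsilon$, fewer than $\log(4\varepsilon^{-2})\le2\varepsilon^{-2}$ indices $a$ have $\ell_a>\varepsilon/2$. Let $I$ be the interval formed by the other indices. For $a\in I$, every step between $i_a$ and $j$ is shorter than $\varepsilon$, so $f(x_{i_a})<\dots<f(x_j)$ by Lemma 3.3.

Put $u_a=(x_{i_a}-x_j)/\ell_a$, so that $\|u_a\|\le1$. Summing (2) over $i_a\le k<j$ and expanding $\|x_{i_a}-z\|^2=\|x_j-z+\ell_au_a\|^2$, we obtain
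$$\langle u_a,x_j-z\rangle\ge\min_{i_a\le k<j}\big(f(x_k)-f(z)\big)-\ell_a,\qquad z\in\mathcal C.$$
Take first $z=x^*$, and then $z=x_{i_b}$ with $b\in I$ and $b\le a$. This yields
$$\langle u_a,x_j-x^*\rangle\ge\frac\varepsilon2,\qquad \langle u_a,u_b\rangle\le\frac{\ell_a}{\ell_b}\le2^{b-a}. \tag{4}$$
Therefore $|I|\varepsilon/2\le\|\sum_{a\in I}u_a\|\le\sqrt{3|I|}$. So $|I|\le12\varepsilon^{-2}$, which gives the first bound.

For the second, let $B=\lfloor\log(8\varepsilon^{-2})\rfloor$, so that $2^{-B}<\varepsilon^2/4$. The classical argument for obtuse vectors in a half-space shows that the $u_a$ with $a\in I$ in one residue class modulo $B$ are linearly independent. Indeed, a nontrivial relation can be written as $\sum_{I'}c_au_a=\sum_{I''}c_au_a=:u$, with disjoint index sets and positive coefficients. Let $\bar c>0$ be the larger of the two coefficient sums. Then (4) gives both $\|u\|\ge\bar c\varepsilon/2$ and $\|u\|^2\le2^{-B}\bar c^2$, a contradiction. Hence $|I|\le nB$, and the second bound follows. ∎

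We now encode the occupied time scales by integer vectors.

**Theorem 3.5.** *Algorithm 1 finds a point with $f(x_k)-f^*\le\varepsilon$ in at most $H_\gamma(m)$ iterations, where*
$$m=\big\lceil\min\{85\varepsilon^{-2},\ 7(n+1)\log(8\varepsilon^{-2})\}\big\rceil .$$

*Proof.* Assume (3). We must show that $N\le H_\gamma(m)$. The numbers $\omega_j=\varepsilon\tau_j$, $j\in[N+1]$, increase strictly and lie in $[0,1)$. Write them in binary, avoiding expansions that end in infinitely many ones.

For $i<j$, let $\Delta(i,j)$ be the first position at which $\omega_i$ and $\omega_j$ differ. There $\omega_i$ has the digit $0$ and $\omega_j$ has the digit $1$. Put
$$\Delta_j=\Delta(j,j+1),\qquad D_j=\{\Delta(i,j):i<j\}.$$
Looking at the digits of $\omega_j$, we see that $\Delta_j\notin D_j$. Hence $\Delta(i,j+1)=\min\{\Delta(i,j),\Delta_j\}$ for $i<j$, and
$$D_{j+1}=\{d\in D_j:d<\Delta_j\}\cup\{\Delta_j\}. \tag{5}$$

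Let $D_j=\{d_1<\dots<d_l\}$ and choose $i_a$ with $\Delta(i_a,j)=d_a$. Then $\omega_j-\omega_{i_a}<2^{1-d_a}$. For $a<l$, the truncation of $\omega_j$ after $d_a$ digits exceeds $\omega_{i_a}$ and is at most $\omega_j-2^{-d_{a+1}}$. Consequently, whenever $a+3\le l$,
$$\omega_j-\omega_{i_{a+3}}<2^{1-d_{a+3}}\le2^{-1-d_{a+1}}<\tfrac12(\omega_j-\omega_{i_a}).$$
Lemma 3.4, applied to $i_1,i_4,i_7,\dots$, gives $l\le3r_\varepsilon$. In particular $2l+1\le m$.

For $k\in[N]$, write $D_{k+1}=\{d_1<\dots<d_l\}$ and define
$$\xi_k=(0,d_1,\ 0,d_2-d_1,\ \dots,\ 0,d_l-d_{l-1},\ 1,0,\dots,0)\in\mathbb N_0^m.$$
By (5), the next set is obtained either by adding an element larger than $d_l$, or by lowering some $d_i$ and deleting the later elements. In the first case the first change in the vector is at coordinate $2l+1$, and in the second it is at coordinate $2i$. In both cases that coordinate decreases. Thus $\xi_1\succ\dots\succ\xi_N$.

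Finally, Lemma 3.3 gives $\varepsilon^22^{-\lambda_k-1}\le\varepsilon t_k<2^{1-\Delta_k}$. Hence
$$\|\xi_k\|_1=\Delta_k+1\le\lambda_k+\log(8\varepsilon^{-2})\le\lambda_k+m,$$
and $N\le H_\gamma(m)$ by Definition 2.2. ∎

### 3.2 Functions that force short steps

The hard instances are assembled from functions on which the sum of the step sizes must stay small.

**Definition 3.6.** Let $\nu_1,\dots,\nu_N$, $\eta$ and $T$ be positive. Let $g\ge0$ be a polyhedral convex $(3/2)$-Lipschitz function with $g(0)=0$, and let $s$ be an oracle for $g$. The pair $(g,s)$ is a *trap* with tolerances $\nu_k$, slope $\eta$ and time $T$ if the following holds. Whenever $N'\le N$ and positive numbers $t_1,\dots,t_{N'}$ satisfy
$$y_1=0,\qquad y_{k+1}=y_k-t_ks(y_k),\qquad g(y_{k+1})\le g(y_k)+\eta t_k+\nu_k\qquad(k\in[N']), \tag{6}$$
we have $t_1+\dots+t_{N'}\le T$.

The term $\eta t_k$ will account for the decrease of other parts of the objective. A trap remains a trap if its tolerances or slope are lowered, or its time is raised. Our traps imitate a binary counter.

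**Definition 3.7.** A *word* is a finite, possibly empty, list of integers $d_1<\dots<d_{l-1}\le d_l$. It is *tied* if $l\ge2$ and $d_{l-1}=d_l$. There are two *moves*:

- a *push* appends an integer, provided that the result is a word;
- a *carry* replaces the one or two entries equal to $d_l$ by the single entry $d_l-1$.

For nonempty $S\subset[N]$, put $S^-=S\setminus\{\max S\}$. A *schedule* assigns a word $W(S)$ to every $S\subset[N]$, so that $W(\emptyset)$ is empty and $W(S)$ is obtained from $W(S^-)$ by one move. The last entry of $W(S)$ is denoted by $d(S)$ and is said to be *created* by $S$. The set of initial segments of $S$ that created the entries of $W(S)$ is denoted by $A(S)$.

Moves alter only the end of a word. So if $U\in A(S)$, then $A(U)=\{V\in A(S):V\subset U\}$, and $U\in A(V)$ for every initial segment $V$ of $S$ that contains $U$.

The next lemma turns any schedule into a convex function. The admissible slope is of order $1/m$, where $m$ bounds the length of the words. This is the source of the dimension $\varepsilon^{-2}$ in the lower bound.

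**Lemma 3.8.** *Let $\theta\in(0,1/6]$ and $q=2/(1-2\theta)\in(2,3]$. Consider a schedule whose words have length at most $m$ and such that*
$$\nu_{\max S}\le\theta q^{-d(S)}\quad\text{for all nonempty }S\subset[N]. \tag{7}$$
*Put $\kappa=\theta/(6m)$ and $\eta=m\kappa^2$. There are a polyhedral convex $(3/2)$-Lipschitz function $g\ge0$ with $g(0)=0$ and an oracle $s$ with the following property. For every sequence satisfying (6), there are sets $S_1,\dots,S_{N'}$ with $\max S_k=k$ and $S_k^-\in\{\emptyset,S_1,\dots,S_{k-1}\}$ such that, for all $j\in[N']$,*
$$t_j\le\frac{3q^{-d(S_j)}}{\kappa},\qquad\sum_{k:\ S_j\in A(S_k^-)}t_k\le\frac{t_j}{\kappa}. \tag{8}$$

*Proof.* We use one coordinate $y(U)$, with unit vector $e_U$, for each nonempty $U\subset[N]$. Put $h_U=q^{-d(U)}$ and
$$\phi_S(y)=\sum_{U\in A(S)}\big(\kappa y(U)-2h_U\big),\qquad g(y)=\max_{S\subset[N]}\phi_S(y)+\max\Big\{0,\max_U\big(-y(U)\big)\Big\}.$$
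Since $\phi_\emptyset=0$, we have $g\ge0$ and $g(0)=0$. The Lipschitz constant is at most $\kappa\sqrt m+1\le3/2$.

Given $y$, let $k$ be the least positive integer such that $y(U)=0$ for all $U\not\subset[k-1]$. Suppose that $y\ge0$, that $k\le N$, and that $\max_S\phi_S(y)$ is attained at some $S\subset[k-1]$. Fix such an $S$ and set
$$s(y)=\nabla\phi_S-e_{S\cup\{k\}}. \tag{9}$$
This is a subgradient, because both $y(S\cup\{k\})$ and the second term of $g$ vanish. At all other points let $s(y)$ be any subgradient.

We construct the sets $S_k$ by induction, maintaining three properties:

1. $0\le\kappa y_k(U)\le3h_U$ for all $U$;
2. $y_k(U)=0$ unless $U\in\{S_1,\dots,S_{k-1}\}$;
3. $y_k(S_{k-1})>0$ if $k>1$.

They hold for $k=1$. Assume them for some $k\le N'$.

Let $S$ maximize $\phi_S(y_k)$ and let $U\in A(S)$. Along a word, the numbers $q^{-d_i}$ at least halve from each entry to the next, except that the last two may be equal. Backward induction along the word therefore gives $\sum_{V\in A(S),\,V\supsetneq U}h_V\le h_U$. Let $U'$ be the predecessor of $U$ in $A(S)$, or $\emptyset$ if there is none. By property 1,
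$$0\le\phi_S(y_k)-\phi_{U'}(y_k)\le\kappa y_k(U)-2h_U+\sum_{V\in A(S),\,V\supsetneq U}h_V.$$
Hence
$$\kappa y_k(U)\ge h_U,\qquad U\in A(S). \tag{10}$$
A nonempty $S$ belongs to $A(S)$, so every maximizer lies in $\{\emptyset,S_1,\dots,S_{k-1}\}$. By properties 1–3, the oracle at $y_k$ is given by (9) with the current index $k$.

Let $S$ now be the maximizer chosen by the oracle, and put $S_k=S\cup\{k\}$ and $h=h_{S_k}$. The step raises the coordinate $S_k$ from $0$ to $t_k$, lowers the coordinates in $A(S)$ by $\kappa t_k$, and changes no others. The move from $W(S)$ to $W(S_k)$ deletes at most two entries. Each has $h_U=h/q$, and so contributes at most $h/q$ to $\phi_S(y_k)=g(y_k)$. Thus
$$g(y_{k+1})\ge\phi_{S_k}(y_{k+1})\ge g(y_k)-\frac{2h}q-m\kappa^2t_k+\kappa t_k-2h.$$
Combining this with (6) and (7), we get
$$\Big(1-\frac\theta3\Big)\kappa t_k=(\kappa-2m\kappa^2)t_k\le\Big(2+\frac2q+\theta\Big)h=(3-\theta)h.$$
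So $\kappa t_k\le3h$, which is the first inequality in (8).

For $U\in A(S)$ we have $d(S_k)\ge d(S)-1\ge d(U)-1$, and hence $h\le3h_U$. It follows that $\kappa^2t_k\le9\kappa h_U\le h_U$, and (10) gives $y_{k+1}(U)\ge0$. This completes the induction.

The coordinate $S_j$ equals $t_j$ after step $j$, loses $\kappa t_k$ at every step with $S_j\in A(S_k^-)$, and stays nonnegative. This proves the second inequality in (8). ∎

**Remark 3.9.** Subgradients with small positive entries on used coordinates and a large negative entry on a fresh one, as in (9), come from the last-iterate lower bound of Harvey, Liaw, Plan and Randhawa [7]; see also Kornowski and Shamir [9]. Their functions are built for one predetermined sequence of step sizes. Here the carries keep the number of active coordinates bounded, and indexing by subsets lets one function respond to all step sizes. The use of earlier iterates as reference points in Lemma 3.4 is also borrowed from last-iterate analysis [13, 15].

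In Lemma 3.8, every nonempty initial segment $V$ of a set $S_k$ equals $S_{\max V}$. We use this in both applications of the lemma. The first takes the ordinary binary counter as its schedule.

**Lemma 3.10.** *Let $p>0$ and $\sigma\in[2/3,1)$. There are $c,C>0$, depending only on $p$ and $\sigma$, such that for all $\zeta>0$, $K\in\mathbb N_0$ and $N\ge2$ there is a trap with*
$$\nu_k=\zeta(K+k)^{-p}\quad(k\in[N]),\qquad\eta=\frac c{\log N},\qquad T=C(\log N)^3\Big(\sum_{k=1}^N\nu_k^\sigma\Big)^{1/\sigma}.$$

*Proof.* Put $q=2^{1/\sigma}\in(2,3)$ and $\theta=1/2-1/q$. Let $b_k$ be the largest integer with $\nu_k\le\theta q^{-b_k}$. Then $(b_k)$ is non-decreasing and $b_N-b_1\le1+p\log N$.

Define $W(S)$ by a carry if $W(S^-)$ is tied, and by pushing $b_{\max S}$ otherwise. By induction, all entries of $W(S)$ are at most $b_{\max S}$. So the pushes are legal and (7) holds.

Call $\sum_i2^{-d_i}$ the *mass* of a word. In this schedule a carry preserves the mass, and a push adds $2^{-b_{\max S}}$. All masses are therefore at most
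$$\mu:=\sum_{k=1}^N2^{-b_k}\le N2^{-b_1}.$$
Hence all entries lie in $[-\log\mu,b_N]$. This interval contains at most $m-1$ integers, where $m=\lfloor3+(p+1)\log N\rfloor$. The words have length at most $m$, and Lemma 3.8 applies with $\eta=\theta^2/(36m)$.

Consider a sequence satisfying (6). By (8), the steps $k$ at which $W(S_k)$ arises from a push have total size at most $3\kappa^{-1}\sum_kq^{-b_k}\le3\kappa^{-1}\mu^{1/\sigma}$.

Next fix $d$, and consider the steps $k$ for which $W(S_k^-)$ ends with $d,d$. Call the set $U\in A(S_k^-)$ that created the first of these two entries the *guard* of the step. By (8), the steps with a given guard have total size at most $3\kappa^{-2}q^{-d}$.

To count the guards, choose one step $k$ for each guard $U$. The masses of $W(S_k^-)$ and $W(U)$ differ by $2^{-d}$. So the initial segments $V$ of $S_k^-$ that properly contain $U$ satisfy
$$\sum_V2^{-b_{\max V}}\ge2^{-d}.$$
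The index $\max V$ determines $V=S_{\max V}$. In turn $V$ determines $U$, as the creator of the first entry $d$ of $W(V)$. Different guards thus use disjoint sets of indices, and there are at most $2^d\mu$ guards. The steps under consideration have total size at most
$$3\kappa^{-2}q^{-d}2^d\mu=3\kappa^{-2}\mu\,(2^{-d})^{1/\sigma-1}\le3\kappa^{-2}\mu^{1/\sigma}.$$

Summing over $d$ and adding the pushes gives $\sum_kt_k\le3m\kappa^{-2}\mu^{1/\sigma}$. The result follows, since $\kappa=\theta/(6m)$ and $2^{-b_k}\le(q\nu_k/\theta)^\sigma$. ∎

### 3.3 Lower complexity bound

In this subsection we assume that the tolerances decay at least polynomially:

- **(H3)** there are $\zeta>0$ and $p>1$ such that $\gamma_k\le\zeta k^{-p}$ for all $k$.

The second application of Lemma 3.8 gives a trap that lasts for $H_\gamma(m)$ steps, provided that it is entered late enough.

**Lemma 3.11.** *Assume (H3). There is $C_1\ge1$ such that, for every $m\in\mathbb N$ and every integer $K\ge2^{C_1m}$, there is a trap with*
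$$N=H_\gamma(m),\qquad\nu_k=2\gamma_{K+k},\qquad\eta=\frac1{4000m},\qquad T=1.$$

*Proof.* Fix $p'\in(1,p)$ and an integer $Q\ge3$ with $p(1-2/Q)>p'$. Taking $C_1$ large, we may assume that $\gamma_j\le1$ for $j>K$.

Let $\xi_1\succ\dots\succ\xi_N$ be as in Definition 2.2. Replace each coordinate $a$ of $\xi_k$ by the pair $(1+\lfloor a/Q\rfloor,\ 1+(a\bmod Q))$, and let $E_k$ be the list of partial sums of the resulting vector. Both operations preserve the lexicographic order. So $E_1\succ\dots\succ E_N$ are strictly increasing lists of $2m$ positive integers, and the entries of $E_k$ are at most
$$\Lambda_k:=\lambda_k/Q+(Q+2)m.$$

We connect these words by moves. The word $E_1$ is reached from the empty word by pushes. Suppose that $E_{k-1}=(d_1,\dots,d_{2m})$ and $E_k=(d'_1,\dots,d'_{2m})$ first differ at position $i$, so that $d_i'<d_i$. After $j\ge1$ carries, $E_{k-1}$ becomes the list of its entries not exceeding $d_{2m}-j$, followed by $d_{2m}-j$. For $j=d_{2m}-d'_i$ this list is $(d'_1,\dots,d'_i)$, and pushes complete it to $E_k$.

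We obtain a sequence of words $W_0,W_1,\dots$, starting from the empty word and containing at least $N$ moves. Each $W_j$ has at most $2m$ entries, all positive. A word met after $E_{k-1}$ has index $j\ge k$, so the entries of $W_j$ are at most $\Lambda_j$.

Put $b_i=\lceil p'\log_3(K+i)\rceil$. For nonempty $S\subset[N]$, let $W(S)$ be the word $(0,W_{|S|-1})$ with $b_{\min S}$ added to every entry. This is a schedule with words of length at most $2m+1$, and their first entry is never deleted.

For $k=\max S$ and $j=K+k$ we have $d(S)\le b_k+\Lambda_j$ and $3^{\lambda_j/Q}\le\gamma_j^{-2/Q}$. Therefore
$$\nu_k3^{d(S)}\le6\cdot3^{(Q+2)m}j^{p'}\gamma_j^{1-2/Q}\le6\zeta^{1-2/Q}\,3^{(Q+2)m}K^{p'-p(1-2/Q)}\le\frac16$$
if $C_1$ is large. So Lemma 3.8 applies with $\theta=1/6$, $q=3$ and $\kappa=1/(36(2m+1))$. The slope is $1/(1296(2m+1))\ge1/(4000m)$.

For every step $k$, either $S_k=\{k\}$, or $A(S_k^-)$ contains the singleton $S_i=\{i\}$ with $i=\min S_k$. By (8),
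$$\sum_kt_k\le\Big(1+\frac1\kappa\Big)\sum_i\frac{3^{1-b_i}}\kappa\le\frac6{\kappa^2}\sum_{j>K}j^{-p'},$$
and this is at most $1$ if $C_1$ is large. ∎

We can now prove the main result. To get past the first $K$ iterations, where the tolerances are large, we place a chain of traps from Lemma 3.10 in front of the trap of Lemma 3.11.

**Theorem 3.12.** *Assume (H3). There is $c>0$ such that, for all sufficiently small $\varepsilon$,*
$$H_\gamma\big(\lfloor c\,\varepsilon^{-2}\rfloor\big)\le\mathcal N_\gamma(\varepsilon)\le H_\gamma\big(\lceil85\,\varepsilon^{-2}\rceil\big).$$
*The lower bound already holds for unconstrained polyhedral instances.*

*Proof.* The upper bound is Theorem 3.5. For the lower bound it suffices to find $c_0>0$ and, for every $m\in\mathbb N$, an instance on which all $\gamma$-admissible runs satisfy $f(x_k)-f^*\ge c_0/(8\sqrt m)$ for $k\le H_\gamma(m)$.

*Constants independent of $m$.* Fix $\sigma\in[2/3,1)$ with $p\sigma>1$. Put $N_0=0$ and $N_a=2^{16^a}$ for $a\ge1$. By Lemma 3.10 and (H3), there are traps $(g_a,s_a)$ with tolerances $2\gamma_{N_{a-1}+k}$, $k\in[N_a]$, and with slopes and times of the form
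$$\eta_a=c\,16^{-a},\qquad T_a=C\,16^{3a}(N_{a-1}+1)^{1/\sigma-p}.$$
Define
$$\Gamma_a=\sum_{b\ge a}T_b+2\sum_{k>N_{a-1}}\gamma_k,\qquad\Gamma=\sum_{a\ge1}8^a\Gamma_a.$$
The numbers $\Gamma_a$ decay doubly exponentially, so $\Gamma<\infty$. Choose $v\in(0,1]$ so small that $v\Gamma\le1/2$ and that the numbers $v_a=4^{-a}v$ satisfy $v_a^2\le\eta_a/2$. Put $M=16\Gamma/v$.

*Parameters depending on $m$.* Let $J$ be the least positive integer with $16^J\ge C_1m$, so that $16^J\le16C_1m$. Keep $g_1,\dots,g_J$, and from now on let $(g_{J+1},s_{J+1})$ denote the trap of Lemma 3.11 with $K=N_J$. Put
$$\delta=\frac{c_0}{\sqrt m},\qquad w_a=M\delta\,(2^{-a}+2^{a-J})\quad(a\in[J]),\qquad\eta=\delta^2+\sum_{a=1}^Jw_a^2.$$
Then $\eta\le(1+9M^2)\delta^2$ and
$$\sum_{a=1}^J\frac1{v_aw_a}\le\frac{2\cdot4^J}{vM\delta}\le\frac{8\sqrt{C_1m}}{vM\delta}.$$
We can therefore fix $c_0$, independently of $m$, so that
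$$\eta\le\min\Big\{\frac{\eta_J}2,\frac1{4000m}\Big\},\qquad\sum_{a=1}^J\frac\eta{v_aw_a}\le\frac12,\qquad1+\Gamma\le\frac1{16\delta}. \tag{11}$$

*The instance.* The variables are scalars $z_0,\dots,z_J$ and a vector $y^a$ for each of the $J+1$ traps. Define
$$G_{J+1}=g_{J+1}(y^{J+1}),\qquad G_a=\max\{v_az_a+g_a(y^a),\ -w_az_a+G_{a+1}\}\quad(a\in[J]),$$
$$\Phi=\delta|z_0|+G_1,\qquad f=\Phi/2.$$
Each $G_a$ is nonnegative, whatever the sign of $z_a$, so the origin is a minimizer and $f^*=0$. The squared Lipschitz constant of $\Phi$ is at most $\eta+v_1^2+9/4<4$. Thus (H1) holds.

Put $B_a=\sum_{b=a}^Jv_b^2T_b\le v_a^2\Gamma_a$, with $B_{J+1}=0$. The initial point has $z_0=1/2$, $z_a=B_a/v_a$ and $y^a=0$. Its norm is at most $1/2+v\Gamma\le1$, so (H2) holds. At this point $G_a=B_a$ for all $a$.

The *type* of a point is the least $a\le J$ for which the first expression in $G_a$ attains the maximum, or $J+1$ if there is no such $a$. At a point of type $a$, the oracle for $\Phi$ returns the subgradient with components

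- $\delta\operatorname{sign}(z_0)$ on $z_0$, and $-w_b$ on $z_b$ for $1\le b<a$;
- $v_a$ on $z_a$ (if $a\le J$), and $s_a(y^a)$ on $y^a$;
- zero on all other variables.

The oracle for $f$ returns half of this vector. A $\gamma$-admissible run for $f$ is then a $2\gamma$-admissible run for $\Phi$, with halved step sizes. Fix such a run, let $t_k$ be its step sizes for $\Phi$, and give step $k$ the type of $x_k$.

We have $\Phi\ge\delta|z_0|-\sum_{1\le b<a}w_bz_b+G_a$, with equality at points of type at least $a$. So a step of type at least $a$ satisfies
$$G_a(x_{k+1})\le G_a(x_k)+\Big(\delta^2+\sum_{b<a}w_b^2\Big)t_k+2\gamma_k. \tag{12}$$
Steps of smaller type do not change the variables of $G_a$. By (11) and (12), a step of type $a\le J$ raises $g_a$ by at most $(\eta+v_a^2)t_k+2\gamma_k\le\eta_at_k+2\gamma_k$. A step of type $J+1$ raises $g_{J+1}$ by at most $t_k/(4000m)+2\gamma_k$. Only steps of type $a$ change $y^a$.

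*Each trap is entered late.* We claim that, for every $a\le J+1$, all steps of type at least $a$ have index greater than $N_{a-1}$. This is trivial for $a=1$. Assume it for some $a\le J$. The $i$-th step of type $a$ then has index at least $N_{a-1}+i$. So the trap property applies, and the first $N_a$ steps of type $a$ have total size at most $T_a$.

Suppose that the first step of type greater than $a$ had index $k\le N_a$. At $x_k$ we would have $G_{a+1}=B_{a+1}$ and
$$v_az_a\ge B_a-v_a^2T_a=B_{a+1}\ge0.$$
The first expression in $G_a$ would then attain the maximum, contradicting the type of $x_k$. This proves the claim.

*The total step size.* Let $N=H_\gamma(m)$. Among the first $N$ steps, let $u_a$ be the total size of those of type $a$, and put $\tau=\sum_au_a$. The claim and Lemma 3.11 give $u_{J+1}\le1$.

Let $a\le J$. At $x_{N+1}$ we have $z_a\le B_a/v_a-v_au_a+w_a\tau$. By (12) and the claim, at the same point,
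$$-w_az_a\le G_a\le B_a+\Big(\delta^2+\sum_{b<a}w_b^2\Big)\tau+2\sum_{k>N_{a-1}}\gamma_k.$$
Since $B_a/v_a^2\le\Gamma_a$ and $B_a+2\sum_{k>N_{a-1}}\gamma_k\le\Gamma_a$, these inequalities imply
$$u_a\le\Gamma_a+\frac{\Gamma_a+\eta\tau}{v_aw_a}.$$
We sum over $a$, using (11) and $v_aw_a\ge8^{-a}vM\delta=16\cdot8^{-a}\Gamma\delta$. This gives
$$\tau\le1+\Gamma+\frac1{16\delta}+\frac\tau2\le\frac1{8\delta}+\frac\tau2.$$
Hence $\tau\le1/(4\delta)$, and $z_0\ge1/2-\delta\tau\ge1/4$ at each of $x_1,\dots,x_{N+1}$. At these points $f-f^*\ge\delta/8$, as required. ∎

## 4 Illustrative examples

We now evaluate the bounds for two standard families of tolerances.

### 4.1 Polynomial tolerances

**Theorem 4.1.** *Let $\gamma_k=\zeta k^{-p}$ with $\zeta>0$, and let $\varepsilon\to0$.*

*(i) If $p>1$, then $\mathcal N_\gamma(\varepsilon)=2^{\Theta(\varepsilon^{-2})}$. On instances of dimension $n$, Algorithm 1 needs at most $\varepsilon^{-O(n)}$ iterations.*

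*(ii) If $1/2\le p<1$, then $\mathcal N_\gamma(\varepsilon)=\varepsilon^{-1/(1-p)+o(1)}$.*

*Proof.* (i) Let $N=H_\gamma(m)$. Listing $\{0,1\}^m$ in decreasing order shows that $N\ge2^m$. On the other hand, for every $z\in(0,1)$,
$$Nz^{\lambda_N+m}\le\sum_{\xi\in\mathbb N_0^m}z^{\|\xi\|_1}=(1-z)^{-m}.$$
For $z=2^{-1/(2p)}$ we have $z^{-\lambda_N}\le C\sqrt N$, and so $\sqrt N\le C(z(1-z))^{-m}$. Thus $H_\gamma(m)=2^{\Theta(m)}$. Both statements follow from Theorems 3.12 and 3.5.

(ii) If the run of Algorithm 1 satisfies (3), then Lemmas 3.3 and 3.4 give $N\min\{\varepsilon,\gamma_N/2\}<1/\varepsilon$. Hence $N=O(\varepsilon^{-1/(1-p)})$.

For the lower bound, fix $\sigma\in[2/3,1)$ and allow the constants to depend on it. Lemma 3.10 with $K=0$ provides a trap $(g,s)$ with tolerances $2\gamma_k$, slope $c/\log N$ and time $T=C(\log N)^3N^{1/\sigma-p}$. Put $\delta=1/(4T)$. For large $N$ we have $\delta^2\le\min\{1,c/\log N\}$.

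Let $\Phi(z,y)=\delta|z|+g(y)$, with oracle $(\delta\operatorname{sign}(z),s(y))$ and initial point $(1/2,0)$, and let $f=\Phi/2$ as before. The $y$-components of a $2\gamma$-admissible run for $\Phi$ satisfy (6). So $z\ge1/2-\delta T=1/4$ during the first $N$ steps, and $\mathcal N_\gamma(\varepsilon)\ge N$ whenever $\varepsilon<1/(32T)$. The result follows because $\sigma$ can be taken arbitrarily close to $1$. ∎

**Remark 4.2.** Theorem 3.12 fails if $p=1$ is allowed in (H3). For $\gamma_k=1/k$, the inequality $\sum_{k\le N}\min\{\varepsilon,\gamma_k/2\}<1/\varepsilon$ gives $\mathcal N_\gamma(\varepsilon)\le2^{O(1/\varepsilon)}$, whereas $H_\gamma(m)\ge2^m$.

### 4.2 Geometric tolerances

Here $\lambda_k$ grows linearly, and linearly controlled sequences are known to have Ackermannian length [5]. We repeat the standard block argument, because we need bounds that are uniform in $m$.

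**Theorem 4.3.** *Let $\gamma_k=\zeta\beta^k$ with $\zeta>0$ and $\beta\in(0,1)$. There is $c>0$ such that, for all sufficiently small $\varepsilon$,*
$$\operatorname{Ack}\big(\lfloor c\,\varepsilon^{-2}\rfloor\big)\le\mathcal N_\gamma(\varepsilon)\le\operatorname{Ack}\big(2\lceil85\,\varepsilon^{-2}\rceil\big).$$
*Consequently, the best error that can be guaranteed after $N$ iterations is $\Theta(1/\sqrt{\alpha(N)})$.*

*Proof.* Fix $Q\in\mathbb N$ with $k/Q-Q\le\lambda_k\le Qk$ for all $k$. By Theorem 3.12, it suffices to show that
$$H_\gamma(m)\le\operatorname{Ack}(2m)\quad(m>Q),\qquad H_\gamma\big((2Q+1)j\big)\ge\operatorname{Ack}(j-1)\quad(j\ge1).$$

Let $m>Q$ and let $(\xi_k)$ be as in Definition 2.2. We prove the following statement by induction on $j\le m$: if $x\ge2m$, $k\le x$, and $\xi_k,\dots,\xi_l$ share their first $m-j$ coordinates, then $l<F_{2j}(x)$. For $j=0$ we have $l=k<x+1$.

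Now let the block share its first $m-j-1$ coordinates. The next coordinate is non-increasing along the block, so it takes at most $Qx+m+1\le x^2$ values. Applying the induction hypothesis to the successive sub-blocks on which it is constant, we get
$$l<F_{2j}^{(x^2)}(x)\le F_{2j+1}^{(x)}(x)\le F_{2j+2}(x).$$
Here we used $F_{2j}^{(x)}(y)\le F_{2j+1}(y)$ for $y\ge x$. Taking $j=m$, $k=1$ and $x=2m$ proves the first inequality.

For the second, we construct for all $j\ge0$ and $x\ge1$ a decreasing sequence $(\chi_i)_{x\le i<F_j(x)}$ in $\mathbb N_0^j$ in which every coordinate of $\chi_i$ is at most $i$. For $j=0$ it consists of the empty vector. To pass from $j$ to $j+1$, concatenate the sequences starting at $x,F_j(x),\dots,F_j^{(x)}(x)$, and prefix their vectors by $x,x-1,\dots,0$, respectively.

Take $x=1$ and $j\ge1$, and replace each $\chi_i$ by the vectors $(\chi_i,r)$ with $r=Qj-1,\dots,0$. A vector arising from $\chi_i$ has index $k>Qj(i-1)$, and its $\ell_1$-norm is at most
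$$ji+Qj\le k/Q+j+Qj\le\lambda_k+(2Q+1)j.$$
After padding with zeros, we obtain $H_\gamma((2Q+1)j)\ge F_j(1)-1$. Finally, $F_{j-1}(1)\ge j+1$ by induction, so $F_j(1)=F_{j-1}(F_{j-1}(1))>\operatorname{Ack}(j-1)$. ∎

**Remark 4.4.** The Ackermann function eventually exceeds every primitive recursive function. So no subgradient method that always respects $f(x_{k+1})\le f(x_k)+2^{-k}$ has a dimension-free complexity bound that is primitive recursive in $\lceil1/\varepsilon\rceil$. This includes methods with spectral coefficients, which can be absorbed into $t_k$. To obtain such a bound, a method must sometimes override the test, as the one in [10] does.

## 5 Conclusions

For every positive non-increasing sequence $\gamma_k=O(k^{-p})$ with $p>1$, the subgradient method with the best admissible step sizes has complexity $H_\gamma(\Theta(\varepsilon^{-2}))$, and a bisection attains it. The complexity is exponential for summable polynomial tolerances and Ackermannian for geometric ones.

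The hard instances have very large dimension, and their oracles choose subgradients adversarially at points of non-differentiability. We have not determined the sharp complexity in fixed dimension, nor whether the lower bounds persist when the oracle returns the subgradient of least norm.

## References

[1] F. J. Aragón-Artacho, R. Campoy, P. Pérez-Aros and D. Torregrosa-Belén, *Nonmonotone subgradient methods based on a local descent lemma*, arXiv:2510.19341, 2025.

[2] A. Asl and M. L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions*, Optim. Methods Softw. 35 (2020), 223–242.

[3] A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.

[4] O. P. Ferreira, G. N. Grapiglia, E. M. Santos and J. C. O. Souza, *A subgradient method with non-monotone line search*, Comput. Optim. Appl. 84 (2023), 397–420.

[5] D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen, *Ackermannian and primitive-recursive bounds with Dickson's Lemma*, Proc. LICS 2011, 269–278.

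[6] G. N. Grapiglia and E. W. Sachs, *On the worst-case evaluation complexity of non-monotone line search algorithms*, Comput. Optim. Appl. 68 (2017), 555–577.

[7] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, *Tight analyses for non-smooth stochastic gradient descent*, Proc. COLT 2019, 1579–1613.

[8] C. Kanzow, J. Krüger and L. Lehmann, *Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems*, arXiv:2609.02517, 2026.

[9] G. Kornowski and O. Shamir, *Gradient descent's last iterate is often (slightly) suboptimal*, arXiv:2604.13870, 2026.

[10] N. Krklec Jerinkić and T. Ostojić, *AN-SPS: Adaptive sample size nonmonotone line search spectral projected subgradient method for convex constrained optimization problems*, arXiv:2208.10616, 2022.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

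[12] E. W. Sachs and S. M. Sachs, *Nonmonotone line searches for optimization algorithms*, Control Cybernet. 40 (2011), no. 4.

[13] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes*, Proc. ICML 2013, 71–79.

[14] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[15] M. Zamani and F. Glineur, *Exact convergence rate of the last iterate in subgradient methods*, arXiv:2307.11134, 2023.
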